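# On the Computational Complexity of Regularized Volterra Series Identification of Wiener-Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Mu and Chen designed kernels for Wiener-Hammerstein systems whose empirical Bayes cost can be evaluated in $O(N^3)$ operations, where $N$ is the sample size. We study how far this can be lowered when the Volterra order $M$ is fixed and the memory length $n$ grows with $N$. Our lower bounds are conditional on the standard hypotheses for clique detection. They concern algorithms that attain any prescribed inverse-polynomial error for all polynomially bounded noise variances, and they hold for white Gaussian input. First, for $M\ge4$ and $n=N$, small diagonal perturbations of a diagonal correlated (DC) kernel force the exponent 3 without fast matrix multiplication, and the matrix multiplication exponent $\omega$ with it. Second, let $M\ge3$ and $N=n^{j+1}$ with an integer $j\ge2$. For every polynomially conditioned choice of kernels for the linear blocks, the better of the known bounds $O(N^3)$ and $O(Nn^{2M})$ cannot be improved by more than a factor $n^{3+o(1)}$ without fast matrix multiplication. Third, for unperturbed DC kernels and any input, we show unconditionally that the cost can be evaluated in $O(N^{3-2^{1-M}}\log N)$ exact arithmetic operations, and with an exponent below $\omega$ if $\omega>2$.

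**Keywords:** Wiener-Hammerstein systems, Volterra series identification, kernel-based regularization method, empirical Bayes, computational complexity.

## 1 Introduction

The kernel-based regularization method makes it possible to estimate a Volterra series from a short data record, but it is expensive. A series of order $M$ and memory length $n$ has $n_\theta=\Theta(n^M)$ coefficients, and the hyper-parameters are tuned by repeatedly evaluating the empirical Bayes (EB) cost. For kernels placed on the Volterra maps, as in [2,3], a direct evaluation takes $O(Nn_\theta^2)$ operations. The kernel of [4] is placed on the series itself and needs $O(N^3)$.

Xu, Mu and Chen [1] combined the two advantages for Wiener-Hammerstein (WH) systems. Their kernel is built on the Volterra maps from two kernels $\kappa_1,\kappa_2$ for the linear blocks, and it needs $O(N^3)$ operations for any input [1, Theorem 4.1]. For Wiener systems with semiseparable $\kappa_1$ and an input of the form $u(t-b)=\sum_{i=1}^r\pi_i(t)\rho_i(b)$, they obtained $O(N\gamma^2)$, where $\gamma$ depends only on $r$ and $M$ [1, Theorem 4.2]. This continues the use of rank structures in linear identification [6,7], which was recently extended in [8]. The search for further rank structures is left open in [1].

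There is reason to hope for much less than $N^3$ with general inputs too. For the usual kernels, the $N\times N$ matrix to be factorized is determined by $O(N)$ numbers, and it is assembled from Toeplitz and semiseparable matrices. In this paper, we show how far this structure can be exploited, with the following three results.

1. **The cubic bound is tight from order four on** (Theorem 3.1). This holds for $n=N$, already for Wiener systems and a DC kernel plus a small diagonal term.
2. **No well-conditioned design of $\kappa_1,\kappa_2$ saves much** (Theorem 3.2). For $M\ge3$ and $N=n^{j+1}$, $j\ge2$, an algorithm without fast matrix multiplication saves at most a factor $n^{3+o(1)}$ on $\min\{N^3,Nn_\theta^2\}$.
3. **DC kernels do save a power of $N$** (Theorem 4.1). For every fixed order and every input, their output kernel matrix can be applied to a vector in subquadratic time, and the EB cost can be evaluated in subcubic time in exact arithmetic.

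The first two results are reductions from clique detection, so they give conditional lower bounds. They concern highly accurate evaluation of the EB cost, as specified in Definition 2.1.

The closest earlier work is the following. Backurs, Indyk and Schmidt [9] proved conditional quadratic lower bounds for Gaussian kernel ridge regression on worst-case point sets. Musco et al. [10] showed that the accurate log-determinant of a general matrix is as hard as triangle detection, and we borrow their use of a power series to expose the trace of a matrix power. Their matrices have $N^2$ free entries. Here the data points are overlapping windows of one scalar signal, the order is fixed, and the signal is random. We are not aware of an earlier superquadratic lower bound in this setting.

We also use the reduction of cliques to triangles [11] and the random self-reducibility of low-degree polynomials [13,14]. Our algorithm starts from displacement structure [15,16] and ends with a block Krylov method in the manner of [17,18]. Displacement structure alone does not suffice, because Hadamard powers do not preserve small displacement rank. The new step is a decomposition over several block lengths.

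Section 2 introduces the model and the problem. Section 3 gives the lower bounds, Section 4 gives the algorithm, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Preliminary and Problem Statement

### 2.1 The output kernel matrix

Let $u=[u(1),\dots,u(N)]^T$ be the input, with $u(t)=0$ for $t\le0$, and let $\mathbf u_t=[u(t),\dots,u(t-n+1)]^T$ with $n\le N$. A kernel of [1] is specified by the following data:

- coefficients $a_1,\dots,a_M$ and a vector $\zeta\in\mathbb R^n$;
- the matrix $K_1\in\mathbb R^{n\times n}$ of $\kappa_1$, with $K_1\succeq\zeta\zeta^T$;
- the matrix $K_2\in\mathbb R^{n_2\times n_2}$ of $\kappa_2$, with $K_2\succeq0$.

We have $n_2=n$ in the *WH case*, and $n_2=1$, $K_2=1$ in the *Wiener case*. Lags are indexed from zero.

Let $Z$ be the $N\times N$ down-shift matrix, and let $\mathcal C_K(A)=\sum_{i,j}K(i,j)Z^iA(Z^j)^T$ denote two-dimensional convolution. Put $X(t,s)=\mathbf u_t^TK_1\mathbf u_s$, so that $X=\mathcal C_{K_1}(uu^T)$, and put $\psi(t)=\zeta^T\mathbf u_t$. By [1, Theorem 4.1], the output kernel matrix is

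$$
Q=\mathcal C_{K_2}(Q^{\rm w}),\qquad 
Q^{\rm w}(t,s)=\sum_{p,q=1}^Ma_pa_q\,X(t,s)^{\min\{p,q\}}\,\psi(t)^{(p-q)_+}\,\psi(s)^{(q-p)_+}. \tag{1}
$$

It is positive semidefinite by [1, Theorem 3.1]. The choice $\zeta=0$ gives the block-diagonal version of the kernel. For the output vector $Y$ and the noise variance $\sigma^2>0$, the EB cost is

$$
J=Y^T(Q+\sigma^2I)^{-1}Y+\log\det(Q+\sigma^2I). \tag{2}
$$

The DC kernel [5] is

$$
\kappa(t,s)=c_0^2e^{-\alpha(t+s)}e^{-\beta|t-s|},\qquad \alpha>0,\ \beta\ge0. \tag{3}
$$

### 2.2 Computational model and hypotheses

As in [1], we count operations on real numbers. Comparisons, elementary functions and Gaussian samples have unit cost. The order $M$ is fixed, and $\tilde O$ hides powers of $\log N$.

We call a class of kernels *polynomially bounded* if, for some constant $c$, all entries of $K_1,K_2,\zeta$ and all $a_m$ have modulus at most $N^c$, and $|a_M|\ge N^{-c}$.

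**Definition 2.1.** A class of kernels has an *evaluator of cost $T$* if, for every constant $C$, some randomized algorithm with $\tilde O(T)$ operations has the following property. For every kernel in the class, every $\sigma^2\in[1,N^C]$ and $Y=0$, it returns $J$ with error at most $N^{-C}$, with probability at least $1-1/(200M)$. The probability is taken over the input $u\sim\mathcal N(0,I_N)$ and the randomness of the algorithm.

Any exact implementation of (2) is an evaluator. The definition asks for less, which strengthens the lower bounds.

Let $\omega\ge2$ be the exponent of matrix multiplication. A recent preprint [20] gives $\omega\le9/4$, but nothing below depends on its value. A $k$-clique in a graph with $v$ vertices can be detected in $O(v^k)$ operations, and in $v^{\omega k/3+o(1)}$ operations if 3 divides $k$ [11]. We use the standard hypotheses that these exponents cannot be improved; see, e.g., [12]. They are stated for all $k\ge3$ and $\epsilon>0$, and for randomized algorithms in the model above.

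**Assumption 2.1.** No algorithm detects $k$-cliques in $O(v^{\omega k/3-\epsilon})$ operations.

**Assumption 2.2.** No combinatorial algorithm detects $k$-cliques in $O(v^{k-\epsilon})$ operations.

As usual, "combinatorial" is an informal term for algorithms that do not rely on fast matrix multiplication. We allow the fast Fourier transform (FFT). Theorems 3.1 and 3.2 are reductions, and they depend neither on this convention nor on the assumptions.

### 2.3 Problem statement

Our goal is to bound, from below and from above, the number of operations needed to evaluate (2) without the input condition of [1, Theorem 4.2]. In particular, we ask whether the exponent 3 can be lowered, and how much the choice of $\kappa_1$ and $\kappa_2$ matters.

## 3 Lower Bounds

### 3.1 From white noise to arbitrary inputs

Let $X^{\circ M}$ be the $M$-th Hadamard power of $X$, and define

$$
\Pi_\ell(u)=\operatorname{tr}\big[\mathcal C_{K_2}(X^{\circ M})^\ell\big]. \tag{4}
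$$

This polynomial is homogeneous of degree $2M\ell$ in $u$ and of degree $M\ell$ in $K_1$. An evaluator for white noise can compute it at any input.

**Proposition 3.1.** Suppose that a polynomially bounded class of kernels has an evaluator of cost $T$. Let $\ell\in\{3,4\}$, and let $c',C'$ be constants. For every kernel in the class and every $u$ with $\|u\|_\infty\le N^{c'}$, one can compute $\Pi_\ell(u)$ with error at most $N^{-C'}$ and probability at least $1-1/N$ in $\tilde O(T+N)$ operations.

### 3.2 The cubic bound is tight

**Theorem 3.1.** Consider the Wiener case with $M\ge4$ and $n=N$. For each $N$, fix any polynomially bounded kernel $(K_1^0,\zeta,a_1,\dots,a_M)$ and a number $\varepsilon\in[N^{-c},1]$. Suppose that the class

$$
K_1=K_1^0+\varepsilon\operatorname{diag}(d),\qquad d\in\{0,1\}^n, \tag{5}
$$

has an evaluator of cost $T(N)$. Then 12-cliques in graphs with $v$ vertices can be detected in $\tilde O(T(N)+N)$ operations, where $N=\Theta(v^4)$.

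Since $v^{12}=\Theta(N^3)$ and $v^{4\omega}=\Theta(N^\omega)$, we obtain the following corollary at once.

**Corollary 3.1.** Let $\epsilon>0$. Under Assumption 2.2, the class (5) has no combinatorial evaluator of cost $N^{3-\epsilon}$. Under Assumption 2.1, it has no evaluator of cost $N^{\omega-\epsilon}$.

**Remark 3.1.** Both exponents are attained by forming and factorizing $Q+\sigma^2I$. The matrix $K_1^0$ may be any polynomially bounded DC kernel. In that case $K_1$ is semiseparable plus diagonal, and the whole problem is described by $O(N)$ numbers. Hence no rank structure shared by these kernels can lower the exponent in [1, Theorem 4.1], under the stated assumptions.

### 3.3 A lower bound for every well-conditioned kernel

In Theorem 3.1, the graph is stored in the kernel. In the next theorem, the kernel is prescribed and the graph is stored in the input.

**Theorem 3.2.** Consider the Wiener case or the WH case. Let $M\ge3$, let $j\ge2$ be an integer, and let $N=n^{j+1}$. For each $n$, fix any polynomially bounded kernel, computable in $\tilde O(n^3)$ operations, such that

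$$
K_1\succeq N^{-c}I,\qquad K_2(0,0)\ge N^{-c},\qquad K_2(n_2-1,n_2-1)\ge N^{-c}. \tag{6}
$$

Suppose that these kernels have an evaluator of cost $T$, and let $k=j+2\min\{j,M-1\}$. Then the $k$-cliques of a graph with $v$ vertices, where $n=\Theta(v)$, can be counted in $\tilde O(T+Nn)$ operations.

We have $n^k=\min\{N^3,Nn^{2M}\}/n^3$. The term $Nn=n^{j+2}$ is polynomially smaller than $n^k$. It is also polynomially smaller than $n^{\omega k/3}=n^{\omega j}$ when $3\le j\le M-1$. This gives the following corollary.

**Corollary 3.2.** Consider the setting of Theorem 3.2, and let $\epsilon>0$. Under Assumption 2.2, there is no combinatorial evaluator of cost

$$
\min\{N^3,\,Nn_\theta^2\}\big/n^{3+\epsilon}.
$$

Under Assumption 2.1, if $3\le j\le M-1$, there is no evaluator of cost $(N/n)^{\omega-\epsilon}$.

**Remark 3.2.** The smallest eigenvalue of the DC kernel matrix is at least $c_0^2e^{-2\alpha n}\tanh(\beta/2)$. Thus DC kernels satisfy (6) when $\alpha n=O(\log N)$ and $|c_0|,\beta\ge N^{-O(1)}$. This means that $n$ is within a logarithmic factor of the time constant $1/\alpha$, or shorter. The vector $\zeta$ and the coefficients $a_1,\dots,a_{M-1}$ play no role, so all designs of the off-diagonal blocks in [1] are covered. In particular, a bound linear in $N$ cannot hold for general inputs under Assumption 2.2, so the input condition in [1, Theorem 4.2] cannot be dropped.

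**Remark 3.3.** The reductions call the evaluator at large noise variances and require a small error. They do not rule out fast coarse approximations, algorithms tailored to one signal-to-noise ratio, or methods that minimize (2) without evaluating it accurately. The statements are asymptotic, and the constants have not been optimized.

## 4 A Faster Implementation for DC Kernels

One may wonder whether Theorem 3.1 holds without the diagonal perturbation. We show that it does not, by identifying a structure of $Q$ that is present for all inputs.

**Definition 4.1.** An $N\times N$ matrix $S$ is a *chain matrix of depth $L$* if

$$
S(t,t+\delta)=\sum_{j_0\le j_1\le\dots\le j_L=t}\ \prod_{i=0}^Lf_i(j_i)\,g_i(j_i+\delta), \tag{7}
$$

where the generators $f_i,g_i$ are sequences that vanish on the nonpositive integers.

Only the values of the generators on $\{1,\dots,N\}$ enter (7).

**Proposition 4.1.** Let $\kappa_1$ be a DC kernel. In the WH case, let $\kappa_2$ also be a DC kernel. Then $Q$ is a sum of $O(1)$ matrices $T_1ST_2^T$, where $T_1,T_2$ are Toeplitz and $S$ is a chain matrix of depth between 1 and $M$. All generators can be computed in $O(N\log N)$ operations.

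Suppose now that two $b\times b$ matrices can be multiplied in $O(b^\tau)$ operations, where $2<\tau\le3$. The classical method has $\tau=3$. Put

$$
\vartheta=\frac{\tau-2}{\tau-1},\qquad \epsilon_L=(\tau-2)\vartheta^{L-1}.
$$

**Proposition 4.2.** A chain matrix of fixed depth $L\ge1$ can be multiplied by $b\ge N^{1-\vartheta^{L-1}}$ vectors in $O(bN^{\tau-1-\epsilon_L}\log N)$ operations. For $\tau=3$, the same bound holds for every $b\ge1$.

**Theorem 4.1.** Consider the kernels of Proposition 4.1, with any $M\ge1$, any $n\le N$, any hyper-parameters and any input.

1) The product of $Q$ and a vector can be computed exactly in $O(N^{2-2^{1-M}}\log N)$ operations, without fast matrix multiplication.

2) A randomized algorithm computes $J$ and $(Q+\sigma^2I)^{-1}Y$ exactly, with probability one, in $O(N^{\tau-\epsilon_M}\log N)$ operations. For $\tau=3$, this is $O(N^{3-2^{1-M}}\log N)$.

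If $\omega>2$, then $\tau-\epsilon_M<\omega$ for $\tau$ close enough to $\omega$. Thus DC kernels beat dense factorization with or without fast matrix multiplication, while the perturbed kernels (5) do not under Assumptions 2.1 and 2.2. Table 1 combines Corollary 3.1, Corollary 3.2 with $j=M-1$, and Theorem 4.1.

| Kernel | Order | Lower bound | Upper bound |
|---|---|---|---|
| DC | $M=2$ | – | $5/2$ |
| DC | $M\ge3$ | $3-3/M$ | $3-2^{1-M}$ |
| DC plus diagonal | $M\ge4$ | $3$ | $3$ |

*Table 1. Exponents of $N$ for combinatorial evaluation of (2), in the worst case over $n\le N$ and the hyper-parameters. The lower bounds use Assumption 2.2. The exponent in [1] is 3 in every row.*

**Remark 4.1.** Theorem 4.1 counts exact arithmetic operations. Its proof uses geometric scalings and a Lanczos recursion, and we make no claim about numerical stability.

## 5 Conclusion

We have studied the complexity of accurately evaluating the EB cost for the kernels of [1]. Under the clique hypotheses, the cubic bound is optimal among combinatorial algorithms from order four on, and no well-conditioned design of the linear-block kernels has an exponent below $3-3/M$. Both statements hold for white Gaussian input. DC kernels have a subcubic algorithm at every fixed order, although their exponent must tend to 3 as the order grows. The exact exponent for DC kernels, the exponent of the class (5) for $M=2,3$, and a numerically stable version of the algorithm remain open.

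## A Appendix

We use the following identity several times. If $f(z_1,\dots,z_D)$ is a polynomial of degree at most $D$, then its coefficient of $z_1\cdots z_D$ equals

$$
\sum_{U\subseteq\{1,\dots,D\}}(-1)^{D-|U|}f(\mathbf 1_U). \tag{8}
$$

Indeed, every other monomial misses a variable and cancels in the sum.

### A.1 Proof of Proposition 3.1

*Step 1: compute $\operatorname{tr}Q^\ell$ from $\ell$ values of $J$.*

Let $\lambda_i\ge0$ be the eigenvalues of $Q$, and let $F(x)=\log\det(I+xQ)$. Then $F(0)=0$. For $Y=0$ and $\sigma^2=1/x$, we have $F(x)=J+N\log x$. By the mean value theorem for finite differences, some $x\in[0,\ell x_0]$ satisfies

$$
x_0^{-\ell}\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell iF(ix_0)=F^{(\ell)}(x)=(-1)^{\ell-1}(\ell-1)!\sum_i\frac{\lambda_i^\ell}{(1+x\lambda_i)^\ell}.
$$

The last sum differs from $\operatorname{tr}Q^\ell$ by at most $\ell^2x_0N\|Q\|^{\ell+1}$. For polynomially bounded inputs, $\|Q\|\le N^{O(1)}$. We first choose $x_0$ to be a sufficiently small inverse power of $N$, and then choose $C$ large. This gives $\operatorname{tr}Q^\ell$ with any prescribed inverse-polynomial error.

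*Step 2: remove the noise and the lower orders.*

Let $D=2M\ell$ and $h=N^{-c'-2}$, and draw $w\sim\mathcal N(0,I_N)$. The only term of degree $2M$ in the input in (1) is the one with $p=q=M$. Hence $x\mapsto\operatorname{tr}Q(w+xhu)^\ell$ is a polynomial of degree at most $D$, whose coefficient of $x^D$ is $h^Da_M^{2\ell}\Pi_\ell(u)$. Therefore

$$
\sum_{i=0}^D(-1)^{D-i}\binom Di\operatorname{tr}Q(w+ihu)^\ell=D!\,h^Da_M^{2\ell}\,\Pi_\ell(u).
$$

Solving for $\Pi_\ell(u)$ amplifies errors by only $N^{O(1)}$.

*Step 3: bound the failure probability.*

The law of each $w+ihu$ is within total variation distance $Dh\|u\|_2=o(1)$ of $\mathcal N(0,I_N)$. Also, $\|w\|_\infty\le N$ with probability $1-o(1)$. There are $\ell(D+1)\le36M$ calls to the evaluator, so the procedure fails with probability at most $0.18+o(1)$. The median of $O(\log N)$ independent repetitions has the required success probability. ∎

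### A.2 Proof of Theorem 3.1

The idea is to let each time instant represent four vertices and each lag represent a 4-clique. A triangle of time instants then represents twelve vertices.

*Step 1: cover all pairs of twelve positions.*

Split $\{1,\dots,12\}$ into three groups $\Omega_p$ of size four, with $p$ taken modulo 3. For a given $p$, write $ij|kl$ for the set consisting of the $i$-th and $j$-th elements of $\Omega_p$ and the $k$-th and $l$-th elements of $\Omega_{p+1}$. For each $p$, take the four sets

$$
12|14,\qquad 34|14,\qquad 13|23,\qquad 24|23,
$$

and $M-4$ further copies of the first. This gives a list of $3M$ sets $S_\phi$, $\phi\in\mathcal F$. We call $p$ and $p+1$ the *ends* of $\phi$. Each $p$ is an end of exactly $2M$ indices $\phi$.

Every pair of positions lies in some $S_\phi$. Pairs between $\Omega_p$ and $\Omega_{p+1}$ are covered by inspection. Within a group, the pairs $12,34,13,24$ occur on the left and the pairs $14,23$ on the right.

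*Step 2: construct the kernel and the input.*

Label the vertices of the graph by $\Delta,2\Delta,\dots,v\Delta$, where $\Delta=(11!)^3$. Let $\mathcal P_R$ be the set of polynomials of degree at most three with integer coefficients in $[-R,R]$. By Lagrange's formula, there is an integer $R=\Theta(v)$ such that any four labels are interpolated, at any four points of $\{1,\dots,12\}$, by an element of $\mathcal P_R$.

Consider the box

$$
\mathcal B=\mathcal P_{3R}\times\{-1,0,1\}^3\times\{-1,0,1\}^{\mathcal F},
$$

and write $|\mathcal B|=2H+1$, so that $H=\Theta(v^4)$. The balanced mixed-radix expansion gives a linear map $\operatorname{enc}$ that is a bijection from $\mathcal B$ onto $\{-H,\dots,H\}$. With $\mathbf e_p,\mathbf e_\phi$ denoting unit vectors, define

$$
\begin{aligned}
\mathcal D_\phi&=\{(\chi,0,\mathbf e_\phi):\ \chi\in\mathcal P_R,\ \text{the values }\chi(z),\ z\in S_\phi,\text{ are the labels of a 4-clique}\},\\
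\mathcal U&=\{(\rho,\mathbf e_p,-\mathbf e_\phi):\ p\text{ is an end of }\phi,\ \rho\in\mathcal P_{2R},\ \rho=0\text{ on }S_\phi\cap\Omega_p\}.
\end{aligned}
$$

Let $n=N=3H+1$. Let $d_\phi$ be the indicator vector of the lags $H+\operatorname{enc}(\mathcal D_\phi)$, and let $u$ be the indicator vector of the times $H+1+\operatorname{enc}(\mathcal U)$. These vectors are built in $O(N)$ operations.

Note that $\mathcal D_\phi+\mathcal U\subseteq\mathcal B$. If $d_\phi(r)u(t-r)\ne0$, then $t=2H+1+\operatorname{enc}(\mathbf t)$ for a unique $\mathbf t\in\mathcal B$. Moreover, $\mathbf t$ is the sum of the elements of $\mathcal D_\phi$ and $\mathcal U$ that encode $r$ and $t-r$.

*Step 3: extract a count.*

Put $K_1=K_1^0+\varepsilon\sum_\phi z_\phi\operatorname{diag}(d_\phi)$. The $d_\phi$ have disjoint supports, so $K_1$ belongs to the class (5) whenever all $z_\phi\in\{0,1\}$. The polynomial $\Pi_3(u)=\operatorname{tr}[(X^{\circ M})^3]$ has degree at most $3M$ in the $z_\phi$. Its coefficient of $\prod_\phi z_\phi$ does not involve $K_1^0$. It equals $\varepsilon^{3M}\nu$, where $\nu$ is the number of configurations consisting of

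- three times, regarded as the corners of a triangle;
- an ordered placement of $M$ indices $\phi$ on each side, using every index once;
- for each $\phi$, a lag $r_\phi$ with $d_\phi(r_\phi)=1$ and $u(t-r_\phi)=1$ at both corners $t$ of its side.

By (8) and Proposition 3.1, we can compute the integer $\nu$ in $\tilde O(T+N)$ operations.

*Step 4: prove that $\nu>0$ if and only if there is a 12-clique.*

Take a configuration, and let $(\chi_\phi,0,\mathbf e_\phi)$ encode $r_\phi$. Consider a corner, encoded by $\mathbf t$. For each of the $2M$ indices $\phi$ on its two sides, the last component of $\mathbf t$ has the form $\mathbf e_\phi-\mathbf e_{\phi'}$. A nonzero vector has this form for at most one $\phi$. Hence the last component is zero, and $\phi'=\phi$ in every case.

It follows that $\mathbf t=(\pi,\mathbf e_p,0)$ for some $p$, and that $p$ is an end of all these $2M$ indices. They are therefore exactly the indices with end $p$. Different corners meet different sets of indices, so the corners carry the three different values of $p$. Write $\pi_p$ for their polynomials.

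By the definition of $\mathcal U$, we have $\pi_p=\chi_\phi$ on $S_\phi\cap\Omega_p$ whenever $p$ is an end of $\phi$. Put $x_z=\pi_p(z)$ for $z\in\Omega_p$. Then $(x_z)_{z\in S_\phi}$ is a 4-clique for every $\phi$. By Step 1, $x_1,\dots,x_{12}$ is a 12-clique.

Conversely, let $x_1,\dots,x_{12}$ be a clique. Let $\pi_p,\chi_\phi\in\mathcal P_R$ interpolate its labels on $\Omega_p$ and $S_\phi$, respectively. Then $(\pi_p-\chi_\phi,\mathbf e_p,-\mathbf e_\phi)\in\mathcal U$ for both ends $p$ of $\phi$. The corners $(\pi_p,\mathbf e_p,0)$ thus give a configuration. ∎

### A.3 Proof of Theorem 3.2

The difficulty is that every shifted window of the input contributes to $Q$. We suppress the unwanted windows with two marker pulses, which fit into a window in only one position. Put $m=M-1$, $\mu=\min\{j,m\}$ and $n=4mv+4$.

*Step 1: write the clique count as a sum over a 4-cycle.*

Introduce four *types* $p=1,2,3,4$. A *state* $x_1$ of type 1 is an ordered $j$-clique, and a state $x_p$ of any other type is an ordered $\mu$-clique. The types are joined by the *near links* $\{1,2\},\{3,4\}$ and the *far links* $\{2,3\},\{1,4\}$. Each type has one link of each kind.

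For each link $e=\{p,q\}$ with $p<q$, define vectors in $\{0,1\}^v$ as follows. For $1\le i\le\mu$, let $y_{q,e,i}(x_q)$ indicate the $i$-th vertex of $x_q$. Let $y_{p,e,i}(x_p)$ indicate the $i$-th vertex of $x_p$ if $e=\{3,4\}$, and the common neighbors of the vertices of $x_p$ otherwise. For $\mu<i\le m$, let both vectors be the first unit vector. The product

$$
\prod_{e=\{p,q\}}\ \prod_{i=1}^m y_{p,e,i}(x_p)^Ty_{q,e,i}(x_q) \tag{9}
$$

is one if $x_3=x_4$ and $(x_1,x_2,x_3)$ is an ordered $k$-clique, and it is zero otherwise. Its sum over all states is $k!\,\nu$, where $\nu$ is the number of $k$-cliques.

*Step 2: construct $8M$ input signals.*

The vectors $x\in\mathbb R^n$ for which both $x$ and $K_1x$ vanish at the indices $0$ and $n-1$ form a subspace of dimension at least $4mv$. In $O(n^3)$ operations, find $4mv$ vectors in it that are orthonormal for the inner product $x^TK_1x'$. Arrange them into matrices $E_{e,i}\in\mathbb R^{n\times v}$, one for each link $e$ and each $1\le i\le m$.

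For $p\in e$, define the *data vectors* $b_{p,e,i}(x)=E_{e,i}\,y_{p,e,i}(x)$. Define the *marker* $b_{p,e,0}(x)$ to be $\mathbf e_0$ for a near link and $\mathbf e_{n-1}$ for a far link. The markers are $K_1$-orthogonal to all data vectors.

Let $W=n+n_2-1$. Assign distinct times $t^*(p,x)$ from the sequence $2W,4W,\dots$ to all pairs of a type and a state. There are at most $4v^j$ such pairs, and $8Wv^j\le16nv^j\le N$, so they fit into the record.

Let $\xi_e=0$ for near links and $\xi_e=n_2-1$ for far links. For $p\in e$ and $0\le i\le m$, define the signal $u_{p,e,i}$ by

$$
u_{p,e,i}\big(t^*(p,x)-\xi_e-r\big)=\big[b_{p,e,i}(x)\big]_r,\qquad 0\le r<n,
$$

for all states $x$ of type $p$, and let it be zero elsewhere. Thus a state occupies the segment $[t^*-W+1,t^*]$, and its two markers lie at the ends of this segment.

The signals are polynomially bounded by (6), and they are built in $O(v^jn^2)=O(Nn)$ operations. By (8) and Proposition 3.1, we can compute the coefficient $\Theta$ of $\prod z_{p,e,i}$ in $\Pi_4(\sum z_{p,e,i}u_{p,e,i})$ with any inverse-polynomial error.

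*Step 3: identify the nonzero terms of $\Theta$.*

The trace $\Pi_4$ is a sum over four times, regarded as the corners of a square. A side with corners $t,t'$ contributes

$$
\sum_{\xi,\xi'}K_2(\xi,\xi')\,\big(\mathbf u_{t-\xi}^TK_1\mathbf u_{t'-\xi'}\big)^M .
$$

There are $8M$ occurrences of the input, $2M$ at each corner. A term of $\Theta$ assigns the $8M$ signals bijectively to these occurrences. Consider a nonzero term.

A corner $t$ reads only the interval $[t-W+1,t]$, which meets at most one segment. Hence all its $2M$ signals have the same type $p$, so they are all the signals of that type. Both markers must be read, which forces $t=t^*(p,x_p)$ for some state $x_p$. The four corners have different types.

In the Wiener case, every signal is now read as its vector $b_{p,e,i}(x_p)$. In the WH case, the near marker can be read only with $\xi=0$, and the far marker only with $\xi=n-1$. These are therefore the shifts on the two sides at that corner. Since data vectors vanish at the indices $0$ and $n-1$, the shift $0$ reads only signals of the near link, and the shift $n-1$ only those of the far link. Again, every signal is read as its vector $b_{p,e,i}(x_p)$.

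By orthogonality, the data vector $b_{p,e,i}$ must be paired with $b_{q,e,i}$, where $e=\{p,q\}$. Their $K_1$-inner product is the corresponding factor of (9). Hence the sides of the square are the four links, which can be arranged in 8 ways. Each side carries its $m$ data pairs and one pair of markers, in any of $M!$ orders. We conclude that

$$
\Theta=8\,(M!)^4\,\eta\;k!\,\nu, \tag{10}
$$

where $\eta$ is the total weight of the markers and shifts.

*Step 4: bound $\eta$ from below.*

Put $h_0=K_1(0,0)$, $h_1=K_1(n-1,n-1)$ and $h_{01}=K_1(0,n-1)$. In the WH case, each marker stays with its link, so

$$
\eta=\big[h_0h_1K_2(0,0)K_2(n-1,n-1)\big]^2.
$$

In the Wiener case, each corner can send its two markers to its two sides in either order, so

$$
\eta=\operatorname{tr}\left(\begin{bmatrix}h_0&h_{01}\\h_{01}&h_1\end{bmatrix}\begin{bmatrix}0&1\\1&0\end{bmatrix}\right)^4
=\sum_\pm\big(h_{01}\pm\sqrt{h_0h_1}\big)^4\ge2(h_0h_1)^2.
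$$

In both cases, $\eta$ is known and $\eta\ge N^{-8c}$ by (6). Thus (10) determines $\nu$ by rounding. ∎

### A.4 Proof of Proposition 4.1

Let $K$ be an $n\times n$ DC kernel matrix, extended by zero to all integer indices, and let $\lambda=e^{-2\alpha}$. By (3), the difference $K(i,j)-\lambda K(i-1,j-1)$ vanishes unless $i$ or $j$ belongs to $\{0,n\}$. It can therefore be written as $\sum_{r=1}^4\mu_r(i)\nu_r(j)$, with sequences supported on $\{0,\dots,n\}$. Summing along the diagonals gives

$$
\mathcal C_K(A)=\sum_{r=1}^4\mu_r(Z)\,\Sigma_\lambda(A)\,\nu_r(Z)^T=\sum_{r=1}^4\Sigma_\lambda\big(\mu_r(Z)A\,\nu_r(Z)^T\big). \tag{11}
$$

Here $\mu_r(Z)=\sum_i\mu_r(i)Z^i$ and $\nu_r(Z)$ are Toeplitz, and

$$
\Sigma_\lambda(A)(t,t+\delta)=\sum_{j\le t}\lambda^{t-j}A(j,j+\delta),
$$

where entries with a nonpositive index are zero. The matrix $K_2=1$ of the Wiener case is a DC kernel matrix of size one, so it is also covered.

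Let $\lambda_1,\lambda_2$ belong to $K_1,K_2$. By the first form of (11), it suffices to write $\Sigma_{\lambda_2}(Q^{\rm w})$ as a sum of $O(1)$ chain matrices. By the second form,

$$
X(t,t+\delta)=\lambda_1^t\sum_{r=1}^4\sum_{j\le t}\tilde f_r(j)\,\tilde g_r(j+\delta),
$$

where $\tilde f_r(j)=\lambda_1^{-j}[\mu_r(Z)u](j)$ and $\tilde g_r=\nu_r(Z)u$. These sequences and $\psi$ are computed by the FFT.

Expand the $m$-th power of this expression, and sort the $m$ summation indices, breaking ties in a fixed order. This splits each sum into $m!$ sums over chains of weak and strict inequalities. A strict inequality $j_{i-1}<j_i$ becomes weak if we increase $j_0,\dots,j_{i-1}$ by one and delay their generators by one. Hence $X^{\circ m}$ is a sum of $O(1)$ chain matrices of depth $m$, whose last generators are $f_m(t)=\lambda_1^{mt}$ and $g_m(t)=1$ for $t\ge1$.

Consider a term of (1) with $m=\min\{p,q\}<M$. The powers of $\psi$ are absorbed into the last generators. The operator $\Sigma_{\lambda_2}$ then adds one index to the chain, which gives depth $m+1\le M$.

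For $p=q=M$, no power of $\psi$ occurs, and the extra index can be summed explicitly:

$$
\sum_{j=j_{M-1}}^t\lambda_2^{t-j}\lambda_1^{Mj}=\lambda_2^t\big(\Gamma(t)-\Gamma(j_{M-1}-1)\big),\qquad \Gamma(t)=\sum_{j=1}^t\big(\lambda_1^M/\lambda_2\big)^j .
$$

Each chain matrix then gives two chain matrices of depth $M$. ∎

### A.5 Proof of Proposition 4.2

*Step 1: partition the chains.*

For $l=1,\dots,L$, let $B_l$ be the least power of two with $B_l\ge N^{\vartheta^{L-l}}$. Divide the positive integers into consecutive *$l$-blocks* of length $B_l$. These partitions are nested, and $\{1,\dots,N\}$ lies in one $L$-block. Since $\vartheta/(1-\vartheta)=\tau-2$, summing the exponents gives

$$
B_1\cdots B_{h-1}=O\big(B_h^{\tau-2}N^{-\epsilon_L}\big),\qquad 1\le h\le L. \tag{12}
$$

A chain in (7) has $L$ *gaps* $j_i-j_{i-1}$. The *level* of a gap is the least $l$ for which its two endpoints lie in the same $l$-block. A gap of level $l$ has fewer than $B_l+1$ possible values, namely $0,\dots,B_l-1$. Let $l_{(1)}\le\dots\le l_{(L)}$ be the sorted levels. We divide the chains into classes of two kinds.

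(a) Suppose that $l_{(h)}>h$ for some $h$, and take the least such $h$. Then exactly $h-1$ gaps have level at most $h$, and $l_{(i)}\le i$ for $i<h$. Fix $h$ and the positions, levels and values of these $h-1$ gaps. The only condition on the other gaps is that their level exceeds $h$. For each $h$, there are $O(B_1\cdots B_{h-1})$ classes.

(b) Suppose that $l_{(i)}\le i$ for all $i$. Fix the levels of all gaps, select the first gap of maximal level, and fix the values of the other $L-1$ gaps. There are $O(B_1\cdots B_{L-1})$ classes.

Within a class, the gaps with fixed values join the indices into clusters. A cluster is determined by any one of its indices $j$, called its anchor, and it contributes a factor $F(j)G(j+\delta)$. Here $G$ is a product of shifted generators $g_i$. The sequence $F$ is the product of the shifted $f_i$ and of the indicator that the gaps in the cluster have their prescribed levels. Both are computed in $O(N)$ operations.

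*Step 2: multiply by a class of kind (a).*

Number the clusters $0,\dots,H$, and anchor the last one at $t$. Each cluster lies in one $h$-block, and the remaining condition is that these blocks increase strictly. Let $I(t)$ be the $h$-block of $t$. The class contributes the matrix with entries

$$
F_H(t)\,G_H(s)\,w\big(I(t),s-t\big),\qquad 
w(I,\delta)=\sum_{I_0<\dots<I_{H-1}<I}\ \prod_{i=0}^{H-1}\ \sum_{j\in I_i}F_i(j)\,G_i(j+\delta).
$$

For each cluster and block, the inner sum is obtained for all $|\delta|<N$ by one FFT correlation. Prefix sums over the blocks then give $w$. This takes $O(N^2B_h^{-1}\log N)$ operations.

The matrix $w(I(t),s-t)$ consists of Toeplitz blocks of size $B_h$. Embed these blocks in circulants and diagonalize them by the FFT. Multiplication by $b$ vectors then reduces to $2B_h$ products of a square matrix of order $\lceil N/B_h\rceil$ with a matrix having $b$ columns. Since $b\ge N/B_h$, the total cost of the class is

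$$
O\big(bN^{\tau-1}B_h^{2-\tau}\log N\big).
$$

With classical multiplication, this bound holds for $\tau=3$ and every $b\ge1$. By (12), all classes of kind (a) together cost $O(bN^{\tau-1-\epsilon_L}\log N)$.

*Step 3: multiply by a class of kind (b).*

There are two clusters. Anchor them at the endpoints $j\le j'$ of the selected gap, whose level is some fixed $l$. Then $j'=t-r$ for a fixed $r\ge0$. Define $V_0=0$ and, for $l\ge1$,

$$
V_l(j',s')=\sum_{\substack{j\le j'\\ j,\,j'\text{ in the same }l\text{-block}}}F_0(j)\,G_0(j+s'-j').
$$

The class contributes the matrix with entries $F_1(t-r)\,G_1(s-r)\,(V_l-V_{l-1})(t-r,s-r)$.

To compute $V_lz$, first compute $R(i)=\sum_{s'}G_0(s'-i)z(s')$ for all $0\le i<N$ by one FFT correlation. Then $(V_lz)(j')$ is the sum of $F_0(j)R(j'-j)$ over the $j\le j'$ in the block of $j'$. This is one convolution in each block. Hence the class costs $O(N\log N)$ per vector.

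By (12) with $h=L$, there are $O(N^{\tau-2-\epsilon_L})$ classes of kind (b), which completes the proof. ∎

### A.6 Proof of Theorem 4.1

Toeplitz matrices are applied by the FFT, and $\epsilon_L$ decreases with $L$. Part 1) therefore follows from Propositions 4.1 and 4.2 with $\tau=3$ and $b=1$.

For part 2), let $b=\lceil N^{1-\vartheta^{M-1}}\rceil$ and $q=\lceil N/b\rceil$. The same propositions multiply $Q$ by $b$ vectors in $O(bN^{\tau-1-\epsilon_M}\log N)$ operations. Extend $Q+\sigma^2I$ by an identity block to a positive definite matrix $A_0$ of order $qb$. Let $A=DA_0D$, where $D$ is diagonal with independent Gaussian entries $d_i$.

*Step 1: the block Krylov matrix is nonsingular.*

The matrix $A$ has the same eigenvalues as $A_0^{1/2}D^2A_0^{1/2}$. If $0<d_1<d_2<\cdots$, the Courant–Fischer theorem places its $i$-th smallest eigenvalue between $d_i^2\lambda_{\min}(A_0)$ and $d_i^2\lambda_{\max}(A_0)$. These intervals are disjoint when the $d_i$ increase fast enough. Hence the discriminant of the characteristic polynomial of $A$ is a nonzero polynomial in $D$. Almost surely, $A$ has distinct eigenvalues and thus a cyclic vector $x$.

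The determinant of $[V_1,AV_1,\dots,A^{q-1}V_1]$ is a polynomial in $V_1\in\mathbb R^{qb\times b}$. It is nonzero at $V_1=[x,A^qx,\dots,A^{(b-1)q}x]$. It is therefore almost surely nonzero for a Gaussian $V_1$.

*Step 2: run the block Lanczos recursion.*

With $\Gamma_i=V_i^TV_i$, compute

$$
V_{i+1}=AV_i-V_i\Gamma_i^{-1}V_i^TAV_i-V_{i-1}\Gamma_{i-1}^{-1}V_{i-1}^TAV_i,\qquad i=1,\dots,q-1,
$$

where the last term is omitted for $i=1$. Since $A$ is symmetric, this is block Gram–Schmidt orthogonalization of the Krylov matrix. By Step 1, all $\Gamma_i$ are invertible, and so is $V=[V_1,\dots,V_q]$. Moreover, $V^TV$ is block diagonal, and $V^TAV$ is block tridiagonal and positive definite. We have

$$
\det A=\frac{\det(V^TAV)}{\det(V^TV)},\qquad A^{-1}=V(V^TAV)^{-1}V^T .
$$

The inverse and the determinant of a positive definite $b\times b$ matrix cost $O(b^\tau)$ by recursive block elimination [19]. Block elimination on $V^TAV$ thus gives $\det A$ and the solution of one linear system in $O(qb^\tau+N^2)$ further operations. Removing the scaling $D$ gives $J$ and $(Q+\sigma^2I)^{-1}Y$.

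*Step 3: count the operations.*

The $q$ products with $A$ cost $O(N^{\tau-\epsilon_M}\log N)$. The remaining work in the recursion costs

$$
O(q^2b^\tau)=O(N^2b^{\tau-2})=O(N^{\tau-\epsilon_M}).
$$

Since $\tau-\epsilon_M\ge2$, the final elimination fits within the same bound. ∎
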